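# Exact Reduced-Order Models for Safety-Critical Control via Tracking Potentials and Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered control designs a safe controller on a reduced-order model (RoM) and relies on a tracker to carry its guarantees to the full-order model (FoM). Transfer theorems typically assume that the moving safe reference is tracked exponentially, or absorb the tracking error in a robustness margin. We show that the error can instead be removed. Consider a smooth FoM whose tracker accepts velocity commands, has time constant $\varepsilon$, and keeps its internal state in a compact set. Suppose that, with position and command frozen, the velocity error is the time derivative of a smooth function of the state, which we call a *tracking potential*. The error need not decay. Then every $L$-Lipschitz controller of the single-integrator RoM is reproduced exactly on a compact operating range, provided $\varepsilon(1+L)$ is below a threshold independent of the controller. After a small memoryless full-state correction of the command, a point within $O(\varepsilon)$ of the true position obeys the RoM closed loop. Compact invariant sets and their barrier functions therefore lift to the FoM with an $O(\varepsilon)$ margin that does not depend on the barrier rate. Potentials exist for trackers that attain the command on linearly stable trims or gaits. For vehicles steered by a fully actuated attitude, we determine the regular velocities at which a potential can exist for all initial attitudes.

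## I. Introduction

Control Barrier Functions (CBFs) turn a safety requirement into an inequality on the control input [1]. Valid CBFs are hard to find for high-dimensional or underactuated systems. Layered control avoids the difficulty by designing the CBF on a RoM, often a single integrator, and sending the resulting safe velocity to a tracker [2].

The guarantees of this architecture depend on what is assumed of the tracker. Molnar et al. [3] assume that the velocity error decays exponentially, faster than the CBF rate. The layered safety result of [4] uses a Lyapunov tracking function with the same rate condition. Liu and Mallada [5] point out that such functions are hard to construct without full actuation, and replace monotone decay by recurrent decay. Their safety proof still uses an exponential bound on the error.

This bound concerns a *moving* reference, whereas a tracker that receives only the current command is normally able to track constants. In the double-integrator example of [5], the bound is obtained only while the safety filter is inactive. For a robot that moves by a gait, or cannot stop, the error need not decay even under a constant command. The usual alternative treats the error as a disturbance. This enlarges the invariant set by an amount inversely proportional to the CBF rate [3], [5], [6], or requires a strict barrier inequality and an exponentially stable fast equilibrium [7].

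We therefore apply recurrence to the *accumulated* error. Under a constant command the velocity error may persist, but its integral must return to zero whenever the internal state returns. The contributions are:

1. **Exact RoMs:** If a smooth tracker with a compact invariant internal set has a tracking potential, then every Lipschitz RoM closed loop that is slow relative to the tracker is an exact factor of a FoM closed loop, on a compact operating range (Theorem 1).
2. **Safety analysis:** Under the same hypotheses, compact RoM invariant sets lift to the FoM with one $O(\varepsilon)$ margin for all controllers (Theorem 2). Neither decay of the tracking error nor strictness of the barrier inequality is needed.
3. **Existence of potentials:** Linearly stable trims and gaits with the commanded mean velocity have potentials (Theorem 3). For a fully actuated attitude on a closed manifold, existence at a regular velocity is decided by a convex hull condition and a count of trim attitudes (Theorem 4).

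These guarantees have a price. Unlike the results above, ours modify the command, using the full state and a model of the tracker.

**Related ideas.** Exact abstractions of control systems are studied in [8], and the capture point [9] is a familiar corrected position. Transverse functions [10] let driftless systems follow arbitrary references with a bounded offset, using extra controller states. The potential equation is the homological equation of averaging theory [11], where near-identity transformations generally leave a remainder. For stable fast equilibria, slow-manifold theory [12] gives an exact reduced system, but it is a perturbation of the designed one. Our proofs use the Gramian feedback of [13], an invariant-cone argument of the kind used for inertial manifolds [14], and Wilson's disjoint transversal discs [15]. Euler-characteristic obstructions to safety appear in [16], [17].

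**Organization.** Section II sets up the problem. Section III constructs exact RoMs and derives safety. Section IV establishes the existence of potentials. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Layered Control System

**Definition 1 (Full-Order Model).** The state is $x=(z,\zeta)\in\mathbb R^n\times\mathcal M$, where $z$ is the safety-relevant position and $\zeta$ is the internal state. With the tracking interface $u=K(x,v)$ in place, the FoM is

$$\dot z=f(z,\zeta,v),\qquad \varepsilon\dot\zeta=g(z,\zeta,v).\tag{1}$$

Here $v\in\mathbb R^n$ is the velocity command, $\varepsilon>0$, and $f,g$ are smooth ($C^\infty$) for $(z,v)$ in an open set $\mathcal D$.

The manifold $\mathcal M$ has no boundary and is properly embedded in a Euclidean space, which supplies distances.

**Definition 2 (Reduced-Order Model).** The RoM is the single integrator $\dot r=v$. A Lipschitz controller $k:\mathbb R^n\to\mathbb R^n$ gives the closed loop

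$$\dot r=k(r).\tag{2}$$

Write $\sigma=(z,v)$, and let a prime denote differentiation in the fast time $s=t/\varepsilon$. The *frozen dynamics* are $\zeta'=g(\sigma,\zeta)$ with $\sigma$ constant. Their flow is $\Phi^\sigma_s$.

**Assumption 1 (Internal Boundedness).** A compact set $\mathcal N\subseteq\mathcal M$ is forward invariant under the frozen dynamics for every $\sigma\in\mathcal D$.

By Nagumo's theorem, $\mathcal N$ stays invariant when $\sigma$ varies continuously in $\mathcal D$.

### B. Control Barrier Functions for the RoM

A function $h:\mathbb R^n\to\mathbb R$ defines the safe sets

$$\mathcal S_{\rm RoM}=\{z:h(z)\ge0\},\qquad \mathcal S_{\rm FoM}=\mathcal S_{\rm RoM}\times\mathcal M.$$

Suppose $h$ is $C^1$ and, for a margin $m\ge0$ and an extended class-$\mathcal K$ function $\kappa$,

$$\nabla h(r)^\top k(r)\ge-\kappa(h(r)-m)\tag{3}$$

on a neighborhood of $\{h\ge m\}$. Then $\{h\ge m\}$ is forward invariant for (2) [1].

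### C. Problem Statement

**Definition 3 (Exact Lift).** An exact lift of $k$ on an open set $\Omega\subseteq\mathbb R^n\times\mathcal M$ is a pair of locally Lipschitz maps $R,\hat k:\Omega\to\mathbb R^n$ such that

$$\frac{d}{dt}R(x(t))=k\big(R(x(t))\big)$$

along every solution in $\Omega$ of (1) with $v=\hat k(x)$.

Both maps depend only on the current state. In particular, $h\circ R$ is a function on the FoM state space.

**Problem.** Find a condition on the frozen dynamics under which RoM controllers have exact lifts with $R(x)$ close to $z$ and $\hat k(x)$ close to $k(z)$. Use these lifts to construct invariant subsets of $\mathcal S_{\rm FoM}$.

## III. Exact Layered Control via Recurrence

### A. Tracking Potentials

**Definition 4 (Tracking Potential).** A tracking potential is a smooth $\mathbb R^n$-valued map $P(\sigma,\zeta)$, defined on an open neighborhood of $\mathcal D\times\mathcal N$, that satisfies

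$$f+\partial_\zeta P\,g=v.\tag{4}$$

**Assumption 2 (Tracking of Constant Commands).** The FoM has a tracking potential.

Integrating (4) along the frozen dynamics gives

$$\int_0^s\big(f(\sigma,\Phi^\sigma_{s_1}\zeta)-v\big)\,ds_1=P(\sigma,\zeta)-P(\sigma,\Phi_s^\sigma\zeta).\tag{5}$$

So the accumulated error is bounded, and it vanishes whenever $\zeta$ returns to its initial value. Nothing is assumed about moving commands.

### B. Recurrent Actuation

To leading order, a change of command acts on the corrected position $z+\varepsilon P$ through the $n\times n$ matrix

$$B:=\partial_vf+\partial_\zeta P\,\partial_vg.$$

For an underactuated system, $B$ can be singular at every state. Assumption 2 nevertheless forces full rank to accumulate over every window of a fixed length.

**Lemma 1 (Recurrent Actuation).** Let Assumptions 1 and 2 hold, let $\mathcal C\subset\mathcal D$ be compact, and fix $\tau>2\max_{\mathcal C\times\mathcal N}\|\partial_vP\|$. There is an open neighborhood $\mathcal U$ of $\mathcal C\times\mathcal N$ on which, for every $\lambda>0$,

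$$\Gamma(\sigma,\zeta):=\int_0^\tau e^{-2\lambda s}(BB^\top)(\sigma,\Phi^\sigma_s\zeta)\,ds$$

is smooth and positive definite. Along the frozen dynamics in $\mathcal U$, solutions of $w'=-\tfrac12BB^\top\Gamma^{-1}w$ satisfy

$$(w^\top\Gamma^{-1}w)'\le-2\lambda\,w^\top\Gamma^{-1}w.\tag{6}$$

*Proof.* See Appendix A.

Inequality (6) gives a closed-form tracking function for the linearized position error. Its rate $\lambda$ is arbitrary, so it can exceed every rate of the internal dynamics.

### C. Exact Reduced-Order Models

**Theorem 1 (Exact RoM).** Let Assumptions 1 and 2 hold, and let $\mathcal C\subset\mathcal D$ be compact. There are constants $\delta_0,C>0$, independent of $\varepsilon$ and of the controller, with the following property. Whenever $k$ is $L$-Lipschitz and

$$\delta:=\varepsilon(1+L)\le\delta_0,$$

it has an exact lift $(R,\hat k)$ on an open set $\Omega$ such that:

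1. $R$ is defined on all of $\mathbb R^n\times\mathcal M$, and $\|R(x)-z\|\le C\varepsilon$. The map $R(x)-z$ is $C\delta$-Lipschitz in $z$ and $C\varepsilon$-Lipschitz in $\zeta$, where $C\delta\le1$.
2. $\Omega$ contains every $x$ with $\zeta\in\mathcal N$ for which $(z,k(z))\in\mathcal C$ or $(R(x),k(R(x)))\in\mathcal C$.
3. On $\Omega$,
$$\|\hat k(x)-k(z)\|\le C\delta,\qquad \|R(x)-z-\varepsilon P((z,k(z)),\zeta)\|\le C\varepsilon\delta.$$

*Proof.* See Appendix B.

The proof first gives the controller a copy $r$ of the RoM and applies the feedback of Lemma 1. The position error then contracts faster than the internal state, so the extended system has an invariant graph over all of $(r,\zeta)$, including the tracker's transients. On that graph $r$ is a function of $x$, and the copy can be discarded.

**Remark 1 (Necessity).** Assumption 2 is necessary up to regularity. Take $k\equiv v_0$ and let $\mathcal C$ be a neighborhood of $(z_0,v_0)$. Suppose that for all small $\varepsilon$ there are exact lifts satisfying items 1 and 2 and the first bound in item 3. The maps $(R-z)/\varepsilon$ are then uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly. Their increments along the closed loop equal $\int(v_0-f)\,ds$. On bounded intervals of fast time, closed-loop trajectories converge to frozen ones. The limit is therefore a Lipschitz solution of (5) at $\sigma=(z_0,v_0)$.

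**Remark 2 (Fixed Dynamics).** If $f,g$ do not depend on $z$, the plant needs no small parameter. Start from a system with time constant $1$ and an $L$-Lipschitz controller. In the variables $\varepsilon z$ and $\varepsilon t$ it takes the form (1), with $\delta=\varepsilon+L$. For commands in a fixed compact set, Theorem 1 thus applies on any bounded workspace as soon as $L<\delta_0$.

### D. Safety Assessment

Since $C$ does not depend on $k$, the margin can be fixed before the RoM controller is designed.

**Theorem 2 (Safety Assessment).** In the setting of Theorem 1, let $h$ be $C_h$-Lipschitz, let $\mathcal S_{\rm RoM}$ be compact, and put $m=CC_h\varepsilon$. Suppose that $\{h\ge m\}$ is forward invariant for (2), and that $(r,k(r))\in\mathcal C$ on this set. Define

$$H(x):=h(R(x))-m,\qquad S_R:=\{x:\zeta\in\mathcal N,\ H(x)\ge0\}.$$

Then $S_R$ is compact and forward invariant under $v=\hat k(x)$, and

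$$\{h\ge2m\}\times\mathcal N\ \subseteq\ S_R\ \subseteq\ \mathcal S_{\rm FoM}.$$

Every solution from $S_R$ satisfies $\|z(t)-r(t)\|\le C\varepsilon$ for all $t\ge0$, where $r$ solves (2) from $R(x(0))$. If $h$ is $C^1$ and (3) holds, then $\dot H\ge-\kappa(H)$ along these solutions.

*Proof.* See Appendix C.

**Remark 3 (Barrier Rate).** The Lipschitz barrier $H$ inherits $\kappa$ unchanged. The CBF rate enters the hypotheses only through $L$, and it does not enter the margin. Lipschitz quadratic-program filters are covered while they are active. The RoM may be neutrally stable or chaotic.

### E. Effect of Disturbances

**Corollary 1 (Input-to-State Safety).** In the setting of Theorem 2, add bounded measurable disturbances $d_1,d_2$ to $f,g$. While the solution remains in $\Omega$,

$$\Big\|\frac d{dt}R(x)-k(R(x))\Big\|\le\bar d:=2\|d_1\|_\infty+C\|d_2\|_\infty\quad\text{a.e.}$$

If moreover (3) holds on $R(\Omega)$ with $\kappa(y)=\alpha y$, and $H(x(0))\ge0$, then $H(x(t))\ge-C_h\bar d/\alpha$ over that time.

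*Proof.* See Appendix C.

Only true disturbances are divided by $\alpha$. The motion of the reference contributes nothing to $\bar d$.

## IV. Existence of Tracking Potentials

### A. Trims and Gaits

A *trim* is an equilibrium of the frozen dynamics, and a *gait* is a periodic orbit. Either is *linearly stable* if it is hyperbolic and attracting.

**Theorem 3 (Stable Trims and Gaits).** Suppose that for each $\sigma\in\mathcal D$, all frozen trajectories from $\mathcal N$ converge to a linearly stable trim or gait $\gamma_\sigma$ that depends smoothly on $\sigma$. If the time average of $f$ over $\gamma_\sigma$ is $v$, then a tracking potential exists.

*Proof.* See Appendix D.

There is no restriction on relative degree or zero dynamics. Such trackers can be synthesized under the hypothesis of Coron's return method [18].

**Corollary 2 (Controllable Loops).** Consider a smooth plant $\dot z=F_1(\zeta,u)$, $\varepsilon\dot\zeta=F_2(\zeta,u)$, with $\zeta\in\mathbb R^d$ and $u$ in an open set. Suppose that for $\varepsilon=1$ it has a smooth $T$-periodic solution $(\bar z,\bar\zeta,\bar u)$ whose linearization is controllable on $[0,T]$. Then there is an interface with one additional phase variable for which Assumptions 1 and 2 hold. Here $v$ ranges over a neighborhood of $0$, and $\mathcal N$ is a neighborhood of the loop.

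*Proof.* See Appendix D.

### B. Attitude-Steered Vehicles

Now let $\mathcal M$ be compact, connected and of positive dimension, and consider

$$\dot z=c(z,\zeta),\qquad \varepsilon\dot\zeta=u\in T_\zeta\mathcal M,\tag{7}$$

with $c$ smooth. We require guarantees from every attitude, so $\mathcal N=\mathcal M$.

Uniform exponential tracking is then unavailable (compare [19]). For any smooth interface, $\Phi_s^\sigma$ maps $\mathcal M$ onto itself, so the worst velocity error over initial attitudes is constant in time. A potential may still exist. Let $\chi(\mathcal M)$ denote the Euler characteristic.

**Theorem 4 (Global Potentials).** For system (7):

1. If $\chi(\mathcal M)=0$, then for every compact $\mathcal C\subset\{(z,v):v\in\operatorname{int}\operatorname{conv}c(z,\mathcal M)\}$, some smooth interface $u=K(z,\zeta,v)$ has a potential for $(z,v)$ near $\mathcal C$.
2. For any $\chi(\mathcal M)$, let $v_0$ be a regular value of $c(z_0,\cdot)$, possibly one that is not attained. A smooth interface with a potential for $(z,v)$ near $(z_0,v_0)$ exists if and only if
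$$v_0\in\operatorname{int}\operatorname{conv}c(z_0,\mathcal M)\quad\text{and}\quad\#\{\zeta:c(z_0,\zeta)=v_0\}\ge|\chi(\mathcal M)|.$$

*Proof.* See Appendix E.

By Sard's theorem, item 2 decides the question for almost every $v_0$.

## V. Case Study

We identify $\mathbb R^2$ with $\mathbb C$.

**Double integrator.** The tracker used in [3], [5] is $\dot z=\zeta$, $\varepsilon\dot\zeta=v-\zeta$, with $\varepsilon=1/K_D$. Take

$$h(z)=1-|z|^2,\qquad k(z)=\big(i+\tfrac\alpha2h(z)\big)z.$$

On the unit disc, $\nabla h^\top k=-\alpha|z|^2h\ge-\alpha h$. With the uncorrected command $v=k(z)$, however, the FoM has the periodic solution

$$z(t)=\sqrt{1+2\varepsilon/\alpha}\;e^{it},$$

on which $h=-2\varepsilon/\alpha$. The factor $1/\alpha$ in disturbance-based bounds therefore reflects real behavior.

Here $P=\zeta$ is a potential, and $R=z+\varepsilon\zeta$, $\hat k=k\circ R$ is an exact lift. This is the familiar capture-point construction. It is elementary because $B=I$.

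**Constant-speed vehicle.** Let $\dot z=e^{i\theta}$. For $|v|<1$, use the interface

$$\varepsilon\dot\theta=|e^{i\theta}-v|^2.$$

The velocity error never falls below $1-|v|$. With $v^*$ the conjugate of $v$, set

$$P=\frac{\log(1-v^*e^{i\theta})}{iv^*},$$

extended by $ie^{i\theta}$ at $v=0$. Then $\partial_\theta P=-1/(e^{i\theta}-v)^*$, so (4) holds.

The matrix $B$ has rank one everywhere. At $v=0$ it is twice the orthogonal projection onto the heading, and its average over one turn is $I$. No single $C^1$ map $R$ can serve all controllers, since at each state the attainable values of $\dot R$ lie on a line. Theorem 1 nevertheless lifts each sufficiently slowly varying controller whose speed stays below a fixed number less than one, from every heading.

**Three dimensions.** For unit speed and heading in $S^2$, we have $\chi=2$, so no speed below one admits a global potential. With the full attitude in $SO(3)$, we have $\chi=0$, and every compact subset of the open unit ball admits one.

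## VI. Conclusion and Future Work

For a smooth tracker with a compact invariant internal set, a tracking potential for constant commands makes every sufficiently slow Lipschitz RoM controller exact on a compact operating range. Safety then transfers with an $O(\varepsilon)$ margin, with no decay of the velocity error and no slack in the barrier inequality.

The results cover single-integrator RoMs and smooth dynamics, and the threshold $\delta_0$ has not been optimized. Impacts, higher-order RoMs, and the estimation of $P$ and $B$ from trajectory data are left for future work.

## Appendix

### A. Proof of Lemma 1

Differentiating (4) in $v$ gives $B+(\partial_vP)'=I$ along the frozen dynamics. Trajectories from $\mathcal N$ stay in $\mathcal N$. Hence, on $\mathcal C\times\mathcal N$,

$$\Big\|\int_0^\tau B\,ds-\tau I\Big\|\le2\max_{\mathcal C\times\mathcal N}\|\partial_vP\|<\tau.$$

So no nonzero $p$ satisfies $p^\top B=0$ throughout $[0,\tau]$.

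Let $\mathcal U$ be the set of $(\sigma,\zeta)$ whose frozen trajectory stays in the domain of $P$ on $[0,\tau]$ and has $\int_0^\tau BB^\top ds\succ0$. This set is open, contains $\mathcal C\times\mathcal N$, and does not depend on $\lambda$. On it, $\Gamma$ is smooth and positive definite.

Integration by parts gives

$$\Gamma'=2\lambda\Gamma-BB^\top+e^{-2\lambda\tau}(BB^\top)\circ\Phi^\sigma_\tau\ \succeq\ 2\lambda\Gamma-BB^\top.$$

With $p=\Gamma^{-1}w$, it follows that

$$(w^\top\Gamma^{-1}w)'=-\|B^\top p\|^2-p^\top\Gamma'p\le-2\lambda\,p^\top\Gamma p.\qquad\blacksquare$$

### B. Proof of Theorem 1

All constants below are independent of $k$ and $\varepsilon$. The constant $C$ may increase, and the bound $\delta_0\le1$ may decrease, finitely many times.

*1) Choice of constants.* Choose a smooth $\omega$ with values in $[0,1]$, compactly supported in $\mathcal U$, and equal to $1$ on an open neighborhood $\mathcal U_0$ of $\mathcal C\times\mathcal N$. Let $\ell$ be a Lipschitz constant of $\omega g$, and use Lemma 1 with

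$$\lambda=\ell+4.$$

This is not circular, because $\mathcal U$ does not depend on $\lambda$.

Let $c_0=2+\max\{\|v\|:((z,v),\zeta)\in\operatorname{supp}\omega\}$. Compose $k$ with the projection onto the ball of radius $c_0$. This preserves the Lipschitz bound $L$, and Step 5 shows that it does not change the values we use.

Let $\bar k$ be the convolution of $k$ with a fixed smooth probability kernel, rescaled to have support in the ball of radius $\varepsilon$. Then

$$\|\bar k-k\|\le\varepsilon L,\qquad\|D\bar k\|\le L,\qquad\|D^2\bar k\|\le CL/\varepsilon.$$

Define

$$\bar\sigma(r)=(r,\bar k(r)),\qquad \mu(r)=\big(\varepsilon,\ \bar k(r)-k(r),\ \varepsilon D\bar\sigma(r)k(r)\big).$$

The preceding bounds give $\|\mu\|\le C\delta$. They also show that $\bar\sigma$ and $\mu$ are $C\delta$-Lipschitz as functions of $r/\varepsilon$.

*2) The error system.* Append $r'=\varepsilon k(r)$ to the FoM. Where $(\bar\sigma(r),\zeta)\in\mathcal U$, replace $z$ by a variable $q$ and choose the command according to

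$$z=r+\varepsilon(\Gamma^{1/2}q-P),\qquad v=\bar k(r)-\tfrac12B^\top\Gamma^{-1/2}q.\tag{8}$$

Here $P,B,\Gamma$ are evaluated at $(\bar\sigma(r),\zeta)$. With $w=\Gamma^{1/2}q$, the equation for $z$ is equivalent to

$$w'=\big[f(z,\zeta,v)+\partial_\zeta P\,g(z,\zeta,v)-\bar k\big]+(\bar k-k)+\partial_\sigma P\,\varepsilon D\bar\sigma\,k.$$

Thus $\zeta'=G(\bar\sigma,\zeta,q,\mu)$ and $q'=Q(\bar\sigma,\zeta,q,\mu)$ for smooth functions $G,Q$ that do not depend on $k$ or $\varepsilon$. They are defined for $(\bar\sigma,\zeta)$ near $\operatorname{supp}\omega$ and $(q,\mu)$ in a fixed small ball.

At $\mu=0$, identity (4) shows that $w'=-\tfrac12BB^\top\Gamma^{-1}w+O(\|w\|^2)$. Taylor's formula therefore gives

$$G=g(\bar\sigma,\zeta)+\sum_i\mu_iG_i+\sum_jq_j\tilde G_j,\qquad Q=A(\bar\sigma,\zeta)q+\sum_i\mu_iQ_i+\sum_{i,j}q_iq_jQ_{ij},\tag{9}$$

with smooth coefficients. Since $\|q\|^2=w^\top\Gamma^{-1}w$, inequality (6) says that $q^\top Aq\le-\lambda\|q\|^2$.

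*3) A cone inequality.* Put $b=(r/\varepsilon,\zeta)\in\mathbb R^n\times\mathcal M$. Consider the cut-off system

$$(r/\varepsilon)'=k(r),\qquad\zeta'=\omega G,\qquad q'=\omega Q-(1-\omega)\lambda q,\tag{10}$$

where $\omega=\omega(\bar\sigma(r),\zeta)$. It is defined for all $b$ and all small $q$.

By (9), $\|q\|'\le-\lambda\|q\|+C_1(\delta+\|q\|^2)$. Hence the region

$$\mathcal T=\{\|q\|\le C_1\delta\}$$

is forward invariant once $C_1^2\delta\le1$. The vector field is bounded on $\mathcal T$, so these solutions exist for all positive time.

Take two solutions in $\mathcal T$, and set $\Delta_b=\|b_1-b_2\|$ and $\Delta_q=\|q_1-q_2\|$. After multiplication by $\omega$, the coefficients in (9) are bounded and Lipschitz. Moreover, $q$, $\mu$, and the Lipschitz constants of $\mu$, $\bar\sigma$ and $k$ with respect to $b$ are all $O(\delta)$. The matrix $\omega A-(1-\omega)\lambda I$ has symmetric part at most $-\lambda I$. For small $\delta$ it follows that, almost everywhere,

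$$|\Delta_b'|\le(\ell+1)\Delta_b+C_2\Delta_q,\qquad \Delta_q'\le-(\lambda-1)\Delta_q+C_2\delta\,\Delta_b.\tag{11}$$

Let $a=C_2\delta$, and require $aC_2\le1$. Since $\lambda=\ell+4$, (11) gives

$$(\Delta_q-a\Delta_b)'\le-(\ell+2)(\Delta_q-a\Delta_b).\tag{12}$$

*4) The invariant graph.* Let $\mathcal G$ be the set of points whose solutions exist and lie in $\mathcal T$ for all negative time. This set is invariant. For two of its solutions, $\Delta_q-a\Delta_b\le2C_1\delta$ at every time. Integrating (12) from time $-T$ and letting $T\to\infty$ gives $\Delta_q\le a\Delta_b$. So $\mathcal G$ is the graph of an $a$-Lipschitz map $q=W(b)$.

We show that $W$ is defined for every $b$. Fix $T>0$, and map $b_0$ to the $b$-component at time $T$ of the solution from $(b_0,0)$. For two such solutions, (12) gives $\Delta_q\le a\Delta_b$, and then (11) gives $|\Delta_b'|\le(\ell+2)\Delta_b$. The map is therefore bi-Lipschitz.

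It sends each connected component of $\mathbb R^n\times\mathcal M$ into itself. The image of a component is open by invariance of domain and closed by completeness. Hence the map is onto.

So for every $b$ and $T$, some point $(b,q_T)$ is the endpoint of a solution of length $T$ in $\mathcal T$. By the Arzelà–Ascoli theorem, any limit point of $(b,q_T)$ as $T\to\infty$ lies in $\mathcal G$.

*5) Removing the copy of the RoM.* Define

$$\psi(r,\zeta)=\omega\cdot\big(\Gamma^{1/2}W(r/\varepsilon,\zeta)-P\big),$$

extended by zero. This map is bounded by $C$, is $C\delta$-Lipschitz in $r/\varepsilon$, and is $C$-Lipschitz in $\zeta$. Thus $\varepsilon\psi$ is $\tfrac12$-Lipschitz in $r$ for small $\delta$. By the contraction principle,

$$z=r+\varepsilon\psi(r,\zeta)$$

has a unique solution $r=R(z,\zeta)$, and $\|\Delta R\|\le2\|\Delta z\|+2C\varepsilon\|\Delta\zeta\|$. Item 1 follows from $R-z=-\varepsilon\psi(R,\zeta)$.

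Let $\Omega=\{x:(\bar\sigma(R(x)),\zeta)\in\mathcal U_0\}$. On $\Omega$, let $\hat k(x)$ be the command in (8) with $r=R(x)$ and $q=W(r/\varepsilon,\zeta)$. It is locally Lipschitz.

The point $\bar\sigma(R)$ is within $C\delta$ of both $(z,k(z))$ and $(R,k(R))$. This gives item 2 and, together with $\|W\|\le C_1\delta$, item 3. On $\Omega$ the truncated values $k(z)$ and $k(R)$ have norm less than $c_0$, so they equal the original values. The truncation also leaves $k(y)$ unchanged whenever $(y,k(y))\in\mathcal C$.

Finally, take $x\in\Omega$ and the solution of (10) on $\mathcal G$ through $(R(x)/\varepsilon,\zeta)$. Near the initial time $\omega=1$, so (8) turns it into a solution of (1). Along this solution $z=r+\varepsilon\psi(r,\zeta)$, and hence $r=R(z,\zeta)$ and $v=\hat k(z,\zeta)$. By uniqueness it is the closed-loop solution through $x$. Therefore $\frac d{dt}R=\dot r=k(R)$. $\blacksquare$

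### C. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Item 1 of Theorem 1 gives $|h(R(x))-h(z)|\le m$. This proves both inclusions and shows that the closed set $S_R$ is compact. By item 2, $S_R\subset\Omega$.

Consider a solution from $S_R$. While it lies in $\Omega$, $R(x(t))$ solves (2) and $\zeta(t)\in\mathcal N$, so the solution stays in $S_R$. Since $S_R$ is a compact subset of $\Omega$, this holds for all $t\ge0$. The bound on $z-r$ is item 1, and $\dot H=\nabla h(R)^\top k(R)\ge-\kappa(H)$ by (3). $\blacksquare$

*Corollary 1.* Fix a time at which the disturbed equation holds and $R(x(\cdot))$ is differentiable. Compare $x$ with the undisturbed solution through $x(t)$. After a time $\Delta t$, they differ by $(d_1,d_2/\varepsilon)\Delta t+o(\Delta t)$. The map $R$ is $2$-Lipschitz in $z$ and $C\varepsilon$-Lipschitz in $\zeta$, which gives the first claim. Then $\dot H\ge-\alpha H-C_h\bar d$ almost everywhere, and the second claim follows by comparison. $\blacksquare$

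### D. Proofs of Theorem 3 and Corollary 2

*Theorem 3.* For trims, put $P_0=0$. For gaits, $v-f$ has zero mean on $\gamma_\sigma$, so $P_0'=v-f$ has a unique zero-mean solution on $\gamma_\sigma$. This solution is smooth on the closed submanifold $\bigcup_\sigma\{\sigma\}\times\gamma_\sigma$. Extend it smoothly to $\mathcal D\times\mathcal M$.

In both cases, $e=f-v+\partial_\zeta P_0\,g$ vanishes on $\gamma_\sigma$. The union of the basins is an open neighborhood of $\mathcal D\times\mathcal N$. On it define

$$P=P_0+\int_0^\infty e(\sigma,\Phi_s^\sigma\zeta)\,ds.$$

The integral converges, and its derivative along the frozen flow is $-e$. So (4) holds once $P$ is known to be smooth.

Work locally in $\sigma$. Let $\Theta(\sigma,y)$ be the time-one map near a trim, or a Poincaré map of a gait. Choose coordinates and a norm in which $\Theta(\sigma,0)=0$ and $\|\partial_y\Theta\|\le\vartheta<1$. Starting from $y$, the integral equals $\sum_{j\ge0}E(\sigma,y_j)$, where $y_j$ are the iterates and $E$ is smooth with $E(\sigma,0)=0$.

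Every derivative of $y_j$ with respect to $(\sigma,y)$ decays geometrically, by induction on its order. Indeed, it satisfies a linear recursion with coefficient $\partial_y\Theta$. Each forcing term either contains a lower-order derivative of $y_j$ as a factor, or is a pure $\sigma$-derivative of $\Theta$ and hence is $O(\|y_j\|)$. For the same reason, every derivative of $E(\sigma,y_j)$ decays geometrically. The series is therefore smooth.

Every point of the basin reaches the domain of $\Theta$ after a time that can locally be chosen to depend smoothly on the point. Hence $P$ is smooth. $\blacksquare$

*Corollary 2.* The $\zeta$-part of the linearization is a controllable periodic linear system. Such a system is exponentially stabilized by a periodic gain $\Lambda$ [20], which may be taken smooth by approximation. Add a phase $\theta\in\mathbb R/T\mathbb Z$ with $\theta'=1$, and set

$$u=\bar u(\theta)+\Lambda(\theta)(\zeta-\bar\zeta(\theta))+\sum_{i=1}^n p_i\nu_i(\theta).$$

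Feedback preserves controllability. So we can choose smooth $\nu_i$, supported in $(0,T)$, that steer the full closed-loop linearization from $(0,0)$ to $(Te_i,0)$, where $e_i$ is the $i$th unit vector.

The linearly stable gait persists for small $p$. Its derivative in $p_i$ at $p=0$ is the unique periodic response of the linearized $\zeta$-equation to $\nu_i$, which is the response starting from zero. Its mean velocity $\bar v(p)$ therefore satisfies $\bar v(0)=0$ and $D\bar v(0)=I$. Put $p=\bar v^{-1}(v)$.

Let $\mathcal N$ be a small sublevel set of a Lyapunov function for the gait at $p=0$. For small $v$ it remains forward invariant and lies in the basin of the perturbed gait. Theorem 3 applies. $\blacksquare$

### E. Proof of Theorem 4

Write $c_\sigma(\zeta)=c(z,\zeta)-v$, $\sigma_0=(z_0,v_0)$ and $d=\dim\mathcal M$.

*1) Necessity in item 2.* By (5), each $v$ near $v_0$ is a limit of time averages of $c(z_0,\cdot)$. This gives the convex hull condition.

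By (4), all zeros of $X=K(z_0,\cdot,v_0)$ lie in $c_{\sigma_0}^{-1}(0)$. If this set is empty, then $\chi(\mathcal M)=0$ by the Poincaré–Hopf theorem. If it is infinite, there is nothing to prove. Otherwise, regularity forces $d=n$. Differentiating (4) at a zero of $X$ gives $Dc_{\sigma_0}+\partial_\zeta P\,DX=0$, so $DX$ is invertible there. Every zero then has index $\pm1$, and there must be at least $|\chi(\mathcal M)|$ of them.

*2) Setup for sufficiency.* We construct a vector field $X$, a smooth $\rho(\sigma,\zeta)>0$ and a smooth $P$ with

$$\rho\,c_\sigma+\partial_\zeta P\,X=0.\tag{13}$$

The interface $K=X/\rho$ then satisfies (4).

Let $\sigma$ range over a small compact neighborhood of $\mathcal C$, or of $\sigma_0$. There is $\eta>0$ such that $\max_\zeta p^\top c_\sigma(\zeta)\ge2\eta$ for all these $\sigma$ and all unit vectors $p$. Cover $\mathcal M$ by nonempty open sets $O_1,\dots,O_J$ on which each $c_\sigma$ varies by less than $\eta$. Any set $\Sigma$ that meets every $O_i$ then satisfies

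$$\sup_{\Sigma}p^\top c_\sigma\ge\eta\qquad\text{for all unit }p.\tag{14}$$

*3) An initial field.* If $\chi(\mathcal M)=0$, take a nowhere vanishing field $X_0$ [21] and $P_0=0$.

Otherwise we are in item 2, and $d\ge2$. Select $|\chi(\mathcal M)|$ zeros of $c_{\sigma_0}$. Near each, complete $y=c_{\sigma_0}$ to coordinates $(y,\tilde y)$ centered there. For $\sigma$ near $\sigma_0$, the functions $(c_\sigma,\tilde y)$ are also coordinates. Cutting off the transition maps gives a smooth family of diffeomorphisms of $\mathcal M$ that turns $c_\sigma$ into $y$ on fixed neighborhoods of the selected points. Solutions of (4) are carried to solutions by such a family, so we may assume $c_\sigma=y$ there.

Near the selected points, set

$$X_0=(Sy,\tilde y),\qquad P_0=-Sy,\qquad S=\operatorname{diag}(\operatorname{sgn}\chi(\mathcal M),1,\dots,1).$$

These zeros are hyperbolic, and their indices sum to $\chi(\mathcal M)$. The field extends to $\mathcal M$ with no other zeros. Indeed, the extra zeros of a generic extension have total index zero, so they can be enclosed in a ball avoiding the selected points and removed by Hopf's degree theorem [21]. Extend $P_0$ smoothly.

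In both cases, $e:=c_\sigma+\partial_\zeta P_0\,X_0$ vanishes near all zeros of $X_0$.

*4) Making every nonconstant orbit meet every $O_i$.* For $d=1$ this already holds, and we take $X=X_0$. Let $d\ge2$. Remove from $\mathcal M$ small balls about the zeros, in which $X_0$ is linear. By hyperbolicity, every nonconstant full orbit meets the remaining compact set. Cover that set by finitely many closed flow boxes.

We choose finitely many pairwise disjoint closed transversal discs, with labels in $\{1,\dots,J\}$, such that each flow segment of each box meets a disc of each label. Treat one box and one label at a time. A flow segment meets the earlier discs in finitely many points. Hence small cross-sections around it, at an interval of heights, avoid those discs. Finitely many such cross-sections meet all segments of the box, and choosing distinct heights makes them disjoint.

The complement of the zeros is connected and has dimension at least two. Its compactly supported diffeomorphisms therefore act transitively on tuples of distinct points. Choose one that sends the center of each disc labeled $i$ into $O_i$. Precede it by a diffeomorphism that shrinks each disc sufficiently toward its center. The composite sends each disc labeled $i$ into $O_i$ and is the identity near the zeros.

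Let $X$ be the push-forward of $X_0$, and redefine $e$ using $X$. Every nonconstant orbit of $X$ meets every $O_i$, and $e$ still vanishes near the zeros.

*5) Solving (13).* Every point where $X\neq0$ is interior to an injective compact orbit arc whose interior meets all the $O_i$. (On a periodic orbit, delete a short arc.) Such an arc has a flow box $D\times(0,T)$, with coordinates $(y,s)$ and $X=\partial_s$ [22]. After shrinking $D$, there is a smooth $\beta(s)\ge0$, compactly supported in $(0,T)$, such that each line $\{y\}\times\{\beta>0\}$ meets all the $O_i$.

Finitely many such boxes cover the support of $e$, for all $\sigma$. Let $\phi_j$ be a subordinate partition of unity on this support. In box $j$, consider

$$\xi\longmapsto\int_0^T\beta(s)\exp\big(\xi^\top c_\sigma(y,s)\big)\,ds,\qquad\xi\in\mathbb R^n.$$

By (14), this function has a positive definite Hessian and grows superlinearly. Its gradient is therefore a diffeomorphism of $\mathbb R^n$. Let $\xi(\sigma,y)$ be the point at which the gradient equals $-\int_0^T\phi_je\,ds$. It is smooth by the implicit function theorem.

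Choose a smooth $\varrho(y)\ge0$, compactly supported in $D$ and equal to $1$ on the projection of $\operatorname{supp}\phi_j$. Set

$$\rho_j=\varrho\,\beta\exp(\xi^\top c_\sigma),\qquad P_j=-\int_0^s(\rho_jc_\sigma+\phi_je)\,ds_1.$$

The integral over the whole interval $(0,T)$ vanishes for every $y$. So $\rho_j$ and $P_j$ have compact support in the box and extend smoothly by zero. With $\rho=1+\sum_j\rho_j$ and $P=P_0+\sum_jP_j$,

$$\rho\,c_\sigma+\partial_\zeta P\,X=e-\sum_j\phi_je=0.$$

This is (13). $\blacksquare$
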